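# Interaction-Grounded Reinforcement Learning as Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In interaction-grounded reinforcement learning, an agent maximizes rewards that it never observes. It sees only feedback, generated from the reward by an unknown channel that varies with the user. For contextual MDPs the best known regret is $\tilde O(T^{3/4})$, and it requires context-free dynamics, a single terminal reward and an error-free decoder. We treat the problem as label shift induced by the agent, which lets us compare hypotheses without seeing rewards. This gives the optimal $\sqrt T$ rate, even with context-dependent dynamics, feedback at every step and adversarial contexts. We also determine the cost of decoder noise $\nu$. It adds $\Theta(\nu T)$ regret when the channel varies across states, and $\Theta(\min\{\nu T,T^{2/3}\})$ when each state also has two reference actions. When all states share a channel, the rate remains $\sqrt T$.

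## 1 Introduction

Reinforcement learning usually takes the reward to be observable. A conversational assistant, however, receives a follow-up message rather than a score, and different users express satisfaction in different ways. *Interaction-grounded learning* (IGL) [3, 5] models this with a latent binary reward and an unknown channel from rewards to feedback.

Zhang, Zhang, Luo and Mineiro [7] recently gave the first guarantee for multi-step IGL with personalized feedback, a regret of $\tilde O(T^{3/4})$ over $T$ episodes. They assume that some decoder in a known class recovers every reward exactly. They leave context-dependent dynamics and intermediate feedback as open directions. The optimal rate was unknown even in their model, as was the effect of decoding errors.

We answer these questions with an idea from the work of Wu, Guo, Su and Weinberger on online label shift [1]. When class-conditional distributions are fixed, the output law of any classifier is linear in the label marginal, with the confusion matrix as coefficients. They use this to reduce learning without labels to ordinary online learning. In IGL the reward is the label, and the agent's actions shift its marginal. We have no labeled data with which to measure the confusion matrix, but linearity still makes the set of laws consistent with a hypothesis convex. Convex sets can be tested against each other, and we turn these tests into an online algorithm.

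The table summarizes the results. Here $\nu$ bounds the error of the true hypothesis's decoder, and each row has an identifiability assumption stated in Section 4. The upper bounds hold for all $\nu<1$, and we match them in $T$ and $\nu$ for $\nu\le 1/2$.

| Feedback channel | Decoder | Minimax regret |
|---|---|---|
| Varies with the state | exact | $\sqrt T$ |
| Varies with the state | noisy | $\sqrt T+\nu T$ |
| Varies with the state, reference actions available | noisy | $\sqrt T+\min\{\nu T,T^{2/3}\}$ |
| Shared by all states | noisy | $\sqrt T$ |

All rows allow unknown context-dependent dynamics, feedback at every step, and adversarially chosen contexts and channels. The results are statistical. Our algorithm enumerates pairs of hypotheses, whereas that of [7] uses regression oracles.

## 2 Problem Setting

**Contextual MDPs.** There are $K$ actions and $S$ states. The states form $H$ layers, the first of which is $\{s_1\}$, and a dummy state follows the last layer. In context $x$, action $a$ at state $s$ has mean reward $f(x,s,a)\in[0,1]$ and moves to the next layer according to $P(\cdot\mid x,s,a)$. We call $f(x,s,\cdot)\in[0,1]^K$ the *profile* at $(x,s)$. A policy maps states to actions.

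> **Framework 1: Interaction-grounded reinforcement learning.** For $t=1,\dots,T$:
>
> 1. Nature, knowing the past, picks a context $x_t$ and a channel $Q_t(\cdot\mid s,r)$. Only $x_t$ is revealed.
> 2. For $h=1,\dots,H$, the learner plays $a_h$ at $s_h$. A hidden reward $r_{t,h}\sim\mathrm{Bernoulli}(f_*(x_t,s_h,a_h))$ is drawn. The learner sees feedback $y_h\sim Q_t(\cdot\mid s_h,r_{t,h})$ and an independently drawn state $s_{h+1}\sim P_*(\cdot\mid x_t,s_h,a_h)$.

**Hypotheses.** The learner has $N\ge2$ hypotheses $(f_i,P_i,\phi_i)$, where $\phi_i(x,s,y)\in\{0,1\}$ is a *decoder*. The feedback space is arbitrary, and hypotheses do not model the channel.

**Assumption 1 (Realizability).** Some hypothesis $*$ has the true rewards and dynamics, and for a known $\nu\in[0,1)$ and all $t,s$,
$$\sum_{r\in\{0,1\}}Q_t\big(\{y:\phi_*(x_t,s,y)\ne r\}\mid s,r\big)\le\nu .$$

Equivalently, the confusion matrix of $\phi_*$ has determinant at least $1-\nu$.

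**Regret.** We drop the context from the notation when it is fixed. Let $d_i^\pi(s,a)$ be $1/H$ times the probability that $\pi$ visits $(s,a)$ under $P_i$. This is a distribution on state–action pairs, and it extends linearly to distributions $p$ over policies. Put $V_i(\pi)=\langle d_i^\pi,f_i\rangle\in[0,1]$, and let $\pi_i$ maximize $V_i$. We measure
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_\pi V_*(x_t,\pi)-\frac1H\sum_{h=1}^H r_{t,h}\Big).$$
Multiplying by $H$ gives the regret in total reward.

We write $\mathrm{hel}^2(\mathsf P,\mathsf Q)=\frac12\sum_o(\sqrt{\mathsf P(o)}-\sqrt{\mathsf Q(o)})^2$ and recall that $\mathrm{hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{hel}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 3 Reduction to Online Learning

Fix an episode in which the learner draws its policy from a distribution $p$.

**The label shift structure.** For distinct hypotheses $i,j$, apply both decoders to the feedback at step $h$. This gives $z_h=(z_h^i,z_h^j)\in\{0,1\}^2$. Let $o_h=(s_h,a_h,z_h,s_{h+1})$. The action affects the feedback only through the reward. Hence, if $i$ is true and $h$ is uniform on $\{1,\dots,H\}$, then $o_h$ has law
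$$\mathsf P(s,a,z,s')=d_i^p(s,a)\,P_i(s'\mid s,a)\,\big[f_i(s,a)\,C_s(z\mid1)+(1-f_i(s,a))\,C_s(z\mid0)\big].\tag{1}$$
Here $C_s$ is the joint confusion matrix of the two decoders at $s$. It is unknown, but it satisfies
$$C_s(z^i=1\mid0)+C_s(z^i=0\mid1)\le\nu.\tag{2}$$

Let $\mathcal M_{i|j}$ be the set of laws (1) as the stochastic matrices $C_s$ range over (2). In Section 4.3 only, we also require $C_s$ to be the same for all $s$. Since (1) is linear in the confusion matrices, $\mathcal M_{i|j}$ is compact and convex. Define
$$D(i,j)=\min\{\mathrm{hel}^2(\mathsf P,\mathsf Q):\mathsf P\in\mathcal M_{i|j},\ \mathsf Q\in\mathcal M_{j|i}\},\qquad D(i,i)=0.$$
The learner can determine this number without any labeled data.

**Theorem 1 (Comparison without rewards).** There are statistics $W_{ij}>0$, functions of the context, $p$ and the observed episode, such that $W_{ij}+W_{ji}=2$ and, under Assumption 1,
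$$\mathbb E[1/W_{*j}]\le1-D(*,j)/4\qquad\text{for every }j.$$

Thus every pair of hypotheses can make a zero-sum bet, and the truth gains whenever the two are distinguishable. All proofs are in the appendix.

**Re-weighting hypotheses.** We keep weights $\mu_t$ on the hypotheses and update them with these bets. Given $x_t$ and a policy distribution $p_t$, let
$$R_t(i)=V_i(\pi_i)-V_i(p_t),\qquad D_t(i)=\mathbb E_{j\sim\mu_t}D(i,j),\qquad b_t(i)=\eta R_t(i)-\tfrac18D_t(i).$$
A bar denotes the average over $i\sim\mu_t$, as in $\bar R_t$, $\bar D_t$ and $\bar b_t$.

> **Framework 2: Re-weighting by pairwise bets.** Let $\mu_1$ be uniform. In episode $t$:
>
> 1. Choose $p_t$ from $\mu_t$ and $x_t$, and run a policy drawn from it.
> 2. Set $G_t(i)=\frac12\mathbb E_{j\sim\mu_t}W_{ij}+\frac12\big(1+b_t(i)-\bar b_t\big)$.
> 3. Update $\mu_{t+1}(i)=\mu_t(i)G_t(i)$.

**Theorem 2 (Reduction).** Under Assumption 1, for $0<\eta\le3/8$, every $\mu_t$ is a probability vector and
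$$\mathrm{Reg}\le\frac{2\ln N}{\eta}+4\eta T+\sum_{t=1}^T\mathbb E\Big[\bar R_t-\frac{\bar D_t}{16\eta}\Big].$$

The last term involves neither the true hypothesis nor the true channel. It remains to choose $p_t$ so that the average claimed regret $\bar R_t$ is small unless two random hypotheses are easy to tell apart.

## 4 Algorithm and Regret Bounds

### 4.1 Choosing the policy

Let $\bar P=\mathbb E_{k\sim\mu_t}P_k$ be the averaged dynamics at $x_t$, with occupancies $\bar d^\pi$. For each $(s,a)$, let $\pi^{s,a}$ maximize $\bar d^\pi(s,a)$.

> **Algorithm 1.** Run Framework 2 with the following $p_t$, where $\epsilon\le1/2$. With probability $1-\epsilon$, draw $k\sim\mu_t$ and play $\pi_k$. With probability $\epsilon$, draw $(s,a)$ uniformly and play $\pi^{s,a}$.

Some assumption must break the symmetry between reward $0$ and reward $1$ [3, 7]. We consider three, each with a known margin $\sigma\in(0,1]$, and write
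$$B=SKH^4/\sigma^2.$$
The choices of $\eta$ and $\epsilon$ are given in Appendix B.

### 4.2 Channels that vary with the state

For nonnegative vectors, say that $u$ is *$\sigma$-separated* from $v$ if $\|u-\lambda v\|_\infty\ge\sigma\|u\|_\infty$ for all $\lambda\ge0$.

**Assumption 2 (Separation).** At every $(x,s)$, the profiles $f,g$ of any two hypotheses either coincide, or $g$ is $\sigma$-separated from $1-f$ and $1-g$ is $\sigma$-separated from $f$.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 has
$$\mathrm{Reg}=O\big(\sqrt{BT\ln N}+\nu T/\sigma^2\big).$$

To see why $\sqrt T$ is attainable when $\nu=0$, consider the feedback that decoder $i$ reads as $1$ and decoder $j$ reads as $0$. As the action varies, its probability is proportional to $f$ under one hypothesis and to $1-g$ under the other. Separation then bounds this probability by a multiple of the *squared* Hellinger distance. Exploring in a $T^{-1/2}$ fraction of episodes therefore suffices.

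Assumption 2 is implied by the identifiability condition of [7]. Fix $M<K/2$ and $\theta\le1$ with $\Gamma:=\theta-\frac{M}{K-M}>0$. Call a profile *sparse* if its sum is at most $M$ and its maximum is at least $\theta$.

**Proposition 1.** Suppose that at every $(x,s)$ each hypothesis's profile is either sparse or equal to a constant vector common to all hypotheses. Then Assumption 2 holds with $\sigma=\Gamma/3$.

The model of [7] has i.i.d. contexts, arbitrary unknown context-free dynamics, and reward and feedback only at step $H$. The reward function lies in a finite class $\mathcal F$, and an exact decoder lies in a finite class $\Phi$. Each true last-layer profile is sparse or equal to a known constant.

**Corollary 1.** In the model of [7], the regret in total reward can be made
$$O\Big(\frac{H^3}{\Gamma}\sqrt{SKT\big(\ln(|\mathcal F||\Phi|)+S^2K\ln(2SHT)\big)}\Big).$$

### 4.3 A channel shared by all states

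If feedback depends only on the user and the reward, decoding errors transform the values of all policies by the same affine map. The learner then needs only the sign of its slope. The possible means of a decoded reward form the set
$$Z(f)=\{\rho_0(1-f)+(1-\rho_1)f:\ \rho_0,\rho_1\ge0,\ \rho_0+\rho_1\le\nu\}.$$

**Assumption 3 (Shared channel, no mirror images).** The channels and decoders do not depend on the state, and $\sigma\le1-\nu$. For every context, all $i,j$, and all $u\in Z(f_i)$ and $v\in Z(f_j)$, some policy $\pi$ has $\langle d_i^\pi,(u+v-1)^2\rangle\ge\sigma^2$.

If $u+v\equiv1$ and $P_i=P_j$, then binary feedback read by the decoders $y$ and $1-y$ can make the two hypotheses indistinguishable. The margin excludes this, and it needs a witness at only one state. For example, suppose some state can be reached with certainty, and all hypotheses agree that one given action there beats another by at least $g$. Then $u+v-1$ differs by at least $2(1-\nu)g$ between these actions, so $\sigma=(1-\nu)g/\sqrt H$ is valid.

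**Theorem 4.** Under Assumptions 1 and 3, Algorithm 1 has $\mathrm{Reg}=O(\sqrt{BT\ln N})$.

### 4.4 Reference actions

When the channel varies with the state, the term $\nu T$ can be reduced if some actions reveal the local confusion matrix.

**Assumption 4 (Reference actions).** At every $(x,s)$, the profiles of any two hypotheses either coincide, or agree on two actions whose mean rewards differ by at least $\sigma/(1-\nu)$.

**Theorem 5.** Under Assumptions 1 and 4, Algorithm 1 has $\mathrm{Reg}=O\big((B\ln N)^{1/3}T^{2/3}\big)$.

When Assumptions 2 and 4 both hold, the better of the two tunings gives the third row of the table.

## 5 Lower Bounds

The following bounds hold for all learners, including those that react to feedback within an episode.

**Theorem 6.** Let $K\ge8$ and $\nu\le1/2$. For each $T$ there are hypothesis classes as follows, on which every learner has the stated worst-case regret.

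- **(a)** For $H\ge2$, $k\ge1$, $S=\sum_{h=0}^{H-1}K^h$ and $T\ge kSK$, a class with $\ln N\le k\ln(SK)$ satisfies Assumptions 1–4 with $\sigma=1/(24\sqrt H)$, and $\mathrm{Reg}=\Omega(\sqrt{kSKT}/H)$.
- **(b)** A class with $H=N=2$ and $S=3$ satisfies Assumptions 1 and 2 with $\sigma=1/24$, and $\mathrm{Reg}\ge\nu T/32$.
- **(c)** A class with $H=N=2$ and $S=3$ satisfies Assumptions 1, 2 and 4 with $\sigma=1/24$, and $\mathrm{Reg}\ge\min\{\nu T,T^{2/3}\}/64$.

On the classes in (a), the term $\sqrt{BT\ln N}$ is tight up to powers of $H$ and a factor $\sqrt{\ln(SK)}$.

In (b) and (c) there is one context, and the dynamics and decoder are known. The only difficulty is to compare rewards at two states whose channels may differ. This obstruction has no analogue when $H=1$.

## 6 Related Work

Xie et al. [3] introduced IGL. They observed that the decoded value of a policy is affine in its true value, and obtained $T^{2/3}$ regret for one-step problems with context-independent feedback. Later work allows feedback to depend on the action [4] or the context [5, 6], with $T^{2/3}$ regret in the latter case [6]. The closest work is [7], which learns a decoder from exploratory episodes and then trains on its output. Our algorithm never commits to a decoder. With observed rewards, $\sqrt T$ regret for adversarial contextual MDPs was already known [8].

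Confusion-matrix methods for label shift were developed by Lipton et al. [2] and brought online by Wu et al. [1]. Both estimate the matrix from labeled data and invert it. We use the same linear identity with an unknown, changing matrix.

Several of our tools are established. The test behind Theorem 1 is the Le Cam–Birgé test between convex sets, in the form of Goldenshluger, Juditsky and Nemirovski [9]. Bounded antisymmetric comparisons appear in $\rho$-estimation [10]. Pairwise tests have been used for online learning with noisy labels [11], and betting schemes for decision making with convex sets of laws [12]. Our update has the form of Prod [13], with a bonus in the spirit of feel-good Thompson sampling [14]. The decoupling step follows [14, 15], and policy covers of a reference model are used in [16].

## 7 Conclusion

Viewing latent rewards as shifting labels gives the optimal regret rate for interaction-grounded learning in contextual MDPs, with context-dependent dynamics and intermediate feedback. It also shows that the cost of imperfect decoding comes from channels that differ between states.

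Two questions remain. We have not optimized the dependence on $H$ and $\sigma$. We also do not know whether $\sqrt T$ regret is achievable with only regression oracles. Algorithm 1 solves a convex program for each pair of hypotheses, and in Corollary 1 the number of hypotheses is exponential in $S^2K$.

## A Proofs in Section 3

**Proof of Theorem 1.** Fix $i<j$ and write $D=D(i,j)$. We first find a positive function $L$ of $o$ such that
$$\mathbb E_{\mathsf P}[1/L]\le1-D/2\ \text{ on }\mathcal M_{i|j},\qquad \mathbb E_{\mathsf Q}[L]\le1-D/2\ \text{ on }\mathcal M_{j|i}.\tag{3}$$
If $D=0$, take $L=1$. Otherwise, pointwise minimization gives
$$\inf_{L>0}\tfrac12\big(\mathbb E_{\mathsf P}[1/L]+\mathbb E_{\mathsf Q}[L]\big)=1-\mathrm{hel}^2(\mathsf P,\mathsf Q).$$
The objective is continuous, convex in $L$, and linear in $(\mathsf P,\mathsf Q)$, which ranges over a compact convex set. By the minimax theorem, $\inf_L\max_{\mathsf P,\mathsf Q}$ equals $1-D$. So for some $L$, the average of $\max_{\mathsf P}\mathbb E_{\mathsf P}[1/L]$ and $\max_{\mathsf Q}\mathbb E_{\mathsf Q}[L]$ is at most $1-D/2$. Rescaling $L$ makes both maxima equal to their geometric mean, which gives (3).

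Put $L_{ij}=L$, $L_{ji}=1/L$, $L_{ii}=1$, and
$$W_{ij}=\frac1H\sum_{h=1}^H\frac{2L_{ij}(o_h)}{1+L_{ij}(o_h)}.$$
Then $W_{ij}+W_{ji}=2$. By convexity of $1/w$,
$$\frac1{W_{*j}}\le\frac1H\sum_h\frac{1+1/L_{*j}(o_h)}2.$$
For $j\ne*$, the average law of $o_h$ lies in $\mathcal M_{*|j}$, so (3) finishes the proof. The case $j=*$ is trivial. ∎

**Proof of Theorem 2.** We have $|b_t(i)-\bar b_t|\le\eta+1/8\le1/2$, so $G_t>0$. Also $\mathbb E_{i,j\sim\mu_t}W_{ij}=1$, so the update preserves total mass.

Condition on the past, $x_t$ and $Q_t$, and drop the index $t$. Let $w=b(*)-\bar b$. Since $R$ and $D$ take values in $[0,1]$,
$$w=\eta(R(*)-\bar R)-\tfrac18(D(*)-\bar D),\qquad 2w^2\le4\eta^2+\tfrac1{16}(D(*)+\bar D).$$
Now use convexity of the reciprocal, Theorem 1, and $1/(1+w)\le1-w+2w^2$ for $w\ge-1/2$:
$$2\,\mathbb E\frac1{G(*)}\le\Big(1-\frac{D(*)}4\Big)+(1-w+2w^2)\le2-\eta(R(*)-\bar R)-\frac{\bar D}{16}+4\eta^2.$$
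Since $\ln G\ge1-1/G$,
$$2\,\mathbb E\ln G(*)\ge\eta(R(*)-\bar R)+\bar D/16-4\eta^2.$$
Sum over $t$. We have $\sum_t\ln G_t(*)=\ln(N\mu_{T+1}(*))\le\ln N$ and $\mathrm{Reg}=\sum_t\mathbb ER_t(*)$, which gives the claim. ∎

## B Proofs in Section 4

### B.1 Common estimates

**Lemma 1.** Let $P,P'$ be dynamics and $\delta(s,a)=\mathrm{hel}^2(P(\cdot\mid s,a),P'(\cdot\mid s,a))$. Let $d,d'$ be the respective occupancies of a policy, or of a mixture of policies. For $\xi(s,a)\in[0,1]$,
$$\text{(i)}\ \ |\langle d-d',\xi\rangle|\le H\langle d',\sqrt{2\delta}\rangle,\qquad\text{(ii)}\ \ \langle d,\xi\rangle\le3\langle d',\xi\rangle+12H^2\langle d',\delta\rangle.$$

*Proof.* By linearity it suffices to treat one policy. Let $U(s)\in[0,1]$ be the expected sum of $\xi/H$ from $s$ onward under $P$. Telescoping gives
$$\langle d-d',\xi\rangle=H\langle d',(P-P')U\rangle.$$
Since $|(P-P')U|\le\mathrm{TV}\le\sqrt{2\delta}$, this proves (i).

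For (ii), entrywise $P\le(1+\frac1H)P'+(1+H)(\sqrt P-\sqrt{P'})^2$. Hence $PU\le(1+\frac1H)P'U+4H\delta$. Unroll this over the layers and use $(1+1/H)^H\le3$. ∎

Fix an episode and drop $t$. In B.1–B.4, $\mathbb E$ averages over independent $i,j\sim\mu$.

For each unordered pair $i\ne j$, fix confusion matrices whose laws $\mathsf P\in\mathcal M_{i|j}$ and $\mathsf Q\in\mathcal M_{j|i}$ attain $D(i,j)$. By (1), they specify two conditional laws of $(z,s')$ at every $(s,a)$. Let $e_{ij}(s,a)=e_{ji}(s,a)$ be the squared Hellinger distance between these, and let $e_{ii}=0$. By data processing, $e_{ij}$ also bounds the squared distances between the two laws of $z$ and between the two laws of $s'$. Define
$$\delta_i(s,a)=\mathrm{hel}^2(P_i(\cdot\mid s,a),\bar P(\cdot\mid s,a)),\qquad\mathcal E=\mathbb E\langle\bar d^p,e_{ij}\rangle,$$
$$\zeta_{ij}=\big\langle\bar d^{\pi_i}+\bar d^{\pi_j},\ \sqrt{2e_{ij}}+H\sqrt{2\delta_i}+H\sqrt{2\delta_j}\big\rangle.$$
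For $\xi\ge0$, write $\xi^+(s,a)=\max_{a'}\xi(s,a')$.

**Lemma 2.**

- (a) $\mathbb E\langle\bar d^p,\delta_i\rangle\le\mathcal E\le60H^2\bar D$.
- (b) $\langle\bar d^\pi,\xi^+\rangle\le\frac{SK}{\epsilon}\langle\bar d^p,\xi\rangle$ for every policy $\pi$ and every $\xi\ge0$.
- (c) $\mathbb E\zeta_{ij}\le12H\sqrt{SK\mathcal E}$.

*Proof.* (a) Convexity of $\mathrm{hel}^2$ gives $\delta_i\le\mathbb E_je_{ij}$, which proves the first inequality.

Let $\mathsf R$ have the $(s,a)$-marginal of $\mathsf P$ and the conditional laws of $\mathsf Q$. Then $\mathrm{hel}^2(\mathsf P,\mathsf R)=\langle d_i^p,e_{ij}\rangle$. Data processing gives $\mathrm{hel}(\mathsf R,\mathsf Q)=\mathrm{hel}(d_i^p,d_j^p)\le\mathrm{hel}(\mathsf P,\mathsf Q)$. By the triangle inequality, $\langle d_i^p,e_{ij}\rangle\le4D(i,j)$. Lemma 1(ii) now gives
$$\mathcal E\le\mathbb E\big[3\langle d_i^p,e_{ij}\rangle+12H^2\langle d_i^p,\delta_i\rangle\big]\le15H^2\,\mathbb E\langle d_i^p,e_{ij}\rangle\le60H^2\bar D.$$

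(b) The policy $\pi^{s,a'}$ reaches $s$ with maximal probability under $\bar P$ and then plays $a'$. So $\bar d^p(s,a')\ge\frac{\epsilon}{SK}\sum_a\bar d^\pi(s,a)$ for every $a'$. Multiply by $\xi(s,a')$ and sum over $s$ and $a'$.

(c) We have $\bar d^p\ge\frac12\mathbb E_k\bar d^{\pi_k}$, so $\sum_{s,a}\mathbb E_k(\bar d^{\pi_k})^2/\bar d^p\le2SK$, omitting pairs where $\bar d^p=0$. For $k\in\{i,j\}$ and any $\xi_{ij}\ge0$, Cauchy–Schwarz gives
$$\mathbb E\langle\bar d^{\pi_k},\sqrt{\xi_{ij}}\rangle\le\sqrt{2SK\,\mathbb E\langle\bar d^p,\xi_{ij}\rangle}.$$
Apply this to $e_{ij}$, $\delta_i$ and $\delta_j$, and use (a). The total is at most $4(1+2H)\sqrt{SK\mathcal E}$. ∎

Let $\alpha_{ij}=V_i(\pi_i)-V_i(\pi_j)\in[0,1]$. The definition of $p$ gives
$$\bar R\le\epsilon+\mathbb E\alpha_{ij}=\epsilon+\tfrac12\mathbb E(\alpha_{ij}+\alpha_{ji}).\tag{4}$$
By Lemma 1(i),
$$|V_k(\pi)-\langle\bar d^\pi,f_k\rangle|\le H\langle\bar d^\pi,\sqrt{2\delta_k}\rangle.\tag{5}$$
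Since $\alpha_{ij}+\alpha_{ji}=[V_i(\pi_i)-V_j(\pi_i)]+[V_j(\pi_j)-V_i(\pi_j)]$, it follows that
$$\alpha_{ij}+\alpha_{ji}\le\zeta_{ij}+\big\langle\bar d^{\pi_i}+\bar d^{\pi_j},\ |f_i-f_j|-\sqrt{2e_{ij}}\big\rangle.\tag{6}$$

**Lemma 3 (Tuning).** Let $c_0=2\cdot10^4$ and $\beta\ge0$. Suppose that for all weights, all contexts and all $\epsilon\le1/2$,
$$\mathbb E\alpha_{ij}\le c_0\big(\sqrt{B\bar D}+B\bar D/\epsilon\big)+\beta.$$
Then $\eta=\sqrt{\ln N/(BT)}$ and $\epsilon=32c_0\eta B$ give $\mathrm{Reg}=O(\sqrt{BT\ln N})+\beta T$.

*Proof.* If this $\epsilon$ exceeds $1/2$, then $T=O(\sqrt{BT\ln N})$ and any play satisfies the bound. Otherwise $\eta\le3/8$, and
$$\frac{c_0B\bar D}{\epsilon}=\frac{\bar D}{32\eta},\qquad c_0\sqrt{B\bar D}\le\frac{\bar D}{32\eta}+8c_0^2\eta B.$$
By (4), $\bar R-\bar D/(16\eta)\le O(\eta B)+\beta$. Apply Theorem 2. ∎

### B.2 Proof of Theorem 3

Fix $i\ne j$ and a state, with profiles $f$ and $g$. Write $e(a)=e_{ij}(s,a)$ and $e^+=\max_ae(a)$. We claim that
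$$|f(a)-g(a)|\le\sqrt{2e(a)}+\frac{36e^++146\nu}{\sigma^2}.\tag{7}$$
We may assume $f\ne g$.

Each of the two minimizing models specifies a joint law of $(r,z)$ given $a$. Let $\mathsf P_a^0$ be the law of $(r,z^j)$ in the model for $i$. Let $\mathsf Q_a^0$ be the law of $(z^i,r)$ in the model for $j$. By (2), each is within total variation $\nu$ of the corresponding law of $(z^i,z^j)$. Therefore
$$\mathrm{TV}(\mathsf P_a^0,\mathsf Q_a^0)\le\sqrt{2e(a)}+2\nu,\qquad \mathrm{hel}^2(\mathsf P_a^0,\mathsf Q_a^0)\le\big(\sqrt{e(a)}+2\sqrt\nu\big)^2\le2e^++8\nu.\tag{8}$$

If $u$ is $\sigma$-separated from $v$, then
$$\|\sqrt u-\sqrt v\|_\infty^2\ge\tfrac{\sigma^2}9\|u\|_\infty.\tag{9}$$
To see this, scale both vectors so that $\|u\|_\infty=1$ (the case $u=0$ is trivial), and put $\rho=\|\sqrt u-\sqrt v\|_\infty$. Either $\rho\ge1$, or $\sigma\le\|u-v\|_\infty\le\rho(2+\rho)\le3\rho$.

As functions of $a$, the probabilities $\mathsf Q_a^0(1,0)$ and $\mathsf P_a^0(1,0)$ are nonnegative multiples of $1-g$ and $f$. Likewise, $\mathsf Q_a^0(0,1)$ and $\mathsf P_a^0(0,1)$ are nonnegative multiples of $g$ and $1-f$. Separation is preserved when either vector is multiplied by a nonnegative number. So Assumption 2, (9) and (8) give, for every $a$,
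$$\max\{\mathsf Q_a^0(1,0),\mathsf Q_a^0(0,1)\}\le\frac9{\sigma^2}(4e^++16\nu).$$
The first coordinate has mean $f(a)$ under $\mathsf P_a^0$. Under $\mathsf Q_a^0$ it has mean $g(a)+\mathsf Q_a^0(1,0)-\mathsf Q_a^0(0,1)$. Together with the total variation bound in (8), this proves (7).

Substitute (7) into (6), and apply Lemma 2:
$$\mathbb E\alpha_{ij}\le6H\sqrt{SK\mathcal E}+\frac{36SK\mathcal E}{\epsilon\sigma^2}+\frac{146\nu}{\sigma^2}\le47\sqrt{B\bar D}+2160\frac{B\bar D}{\epsilon}+\frac{146\nu}{\sigma^2}.$$
Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 4

Fix a pair $i\ne j$, labeled so that $\alpha_{ij}\ge\alpha_{ji}$. Let $u(s,a)$ and $v(s,a)$ be the conditional means of $z^i$ in the minimizing models for $i$ and $j$. The confusion matrices do not depend on the state, so there are scalars with
$$u=u_0+\Delta f_i\in Z(f_i),\qquad v=v_0+cf_j,\qquad1-\nu\le\Delta\le1,\qquad v_0,\ v_0+c\in[0,1].$$
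Moreover, $|u-v|\le\sqrt{2e_{ij}}$.

*Case 1: $c\ge-(1-\nu)+\sigma/2$.* Occupancies sum to one, so the intercepts cancel:
$$\langle\bar d^{\pi_i}-\bar d^{\pi_j},u-v\rangle=\Delta\langle\bar d^{\pi_i}-\bar d^{\pi_j},f_i\rangle+c\langle\bar d^{\pi_j}-\bar d^{\pi_i},f_j\rangle.$$
By (5) and $|\Delta|,|c|\le1$, this gives $\Delta\alpha_{ij}+c\alpha_{ji}\le\zeta_{ij}$. Since $\sigma\le1-\nu$ and $0\le\alpha_{ji}\le\alpha_{ij}$,
$$\Delta\alpha_{ij}+c\alpha_{ji}\ge(1-\nu)\alpha_{ij}-(1-\nu-\sigma/2)\alpha_{ji}\ge\tfrac\sigma2\alpha_{ij}.$$
Hence $\alpha_{ij}\le2\zeta_{ij}/\sigma$.

*Case 2: $c<-(1-\nu)+\sigma/2$.* We have $1-v=\rho_0(1-f_j)+(1-\rho_1)f_j$ with $\rho_0=1-v_0$ and $\rho_1=v_0+c$. These are nonnegative and sum to $1+c<\nu+\sigma/2$. Decreasing them by at most $\sigma/2$ in total produces $v'\in Z(f_j)$ with $|v'-(1-v)|\le\sigma/2$.

Assumption 3 gives a policy $\pi$ with $\langle d_i^\pi,(u+v'-1)^2\rangle\ge\sigma^2$. By the triangle inequality in $L^2(d_i^\pi)$, we get $\langle d_i^\pi,(u-v)^2\rangle\ge\sigma^2/4$. Lemmas 1(ii) and 2(b) then yield
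$$\frac{\sigma^2}8\le\langle d_i^\pi,e_{ij}\rangle\le3\langle\bar d^\pi,e_{ij}\rangle+12H^2\langle\bar d^\pi,\delta_i\rangle\le\frac{12H^2SK}{\epsilon}\langle\bar d^p,e_{ij}+\delta_i\rangle.$$

Since $\alpha_{ij}\le1$, both cases imply the symmetric bound
$$\max\{\alpha_{ij},\alpha_{ji}\}\le\frac{2\zeta_{ij}}\sigma+\frac{96H^2SK}{\epsilon\sigma^2}\langle\bar d^p,e_{ij}+\delta_i+\delta_j\rangle.$$
By Lemma 2, $\mathbb E\alpha_{ij}\le186\sqrt{B\bar D}+17280\,B\bar D/\epsilon$. Apply Lemma 3 with $\beta=0$. ∎

### B.4 Proof of Theorem 5

Fix $i\ne j$ and a state with profiles $f\ne g$. As in B.3, the two conditional means of $z^i$ at this state are $u=u_0+\Delta f$ and $v=v_0+cg$, with $\Delta\ge1-\nu$. Their difference $w=u-v$ satisfies $\|w\|_\infty\le\sqrt{2e^+}$.

Let $a_0,a_1$ be reference actions, with reward gap $\gamma\in[\sigma/(1-\nu),1]$. Comparing $w$ at these actions gives $|\Delta-c|\le2\|w\|_\infty/\gamma$. For every action $a$,
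$$w(a)-w(a_0)=\Delta\,(f(a)-g(a))+(\Delta-c)(g(a)-g(a_0)).$$
Hence
$$|f(a)-g(a)|\le\frac{4\|w\|_\infty}{\Delta\gamma}\le\frac{4\sqrt{2e^+}}{\sigma}.$$
By (6), Jensen's inequality and Lemma 2,
$$\mathbb E\alpha_{ij}\le6H\sqrt{SK\mathcal E}+\frac4\sigma\sqrt{\frac{2SK\mathcal E}{\epsilon}}\le100\sqrt{\frac{B\bar D}{\epsilon}}\le\frac{\bar D}{16\eta}+4\cdot10^4\,\frac{\eta B}{\epsilon}.$$
Take $\epsilon=(B\ln N/T)^{1/3}$ and $\eta=\epsilon^2/B$. If $\epsilon>1/2$, the theorem is trivial. Otherwise $\eta\le1/4$, and by (4) every term in Theorem 2 is $O(\epsilon T)$. ∎

### B.5 Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $f\ne g$ be two profiles. The range of a sparse profile is at least $\theta-M/K\ge\Gamma$. Below, $\tau$ denotes the distance $\|u-\lambda v\|_\infty$ being bounded. Since $\|u\|_\infty\le1$, it suffices to show $\tau\ge\Gamma/3$.

*Both are sparse.* Let $\tau=\|g-\lambda(1-f)\|_\infty$. At a maximizer of $g$ we get $\lambda\ge\theta-\tau$. Summing over actions gives $M+K\tau\ge\lambda(K-M)$. Thus $\tau\ge\Gamma(K-M)/(2K-M)\ge\Gamma/3$.

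Now let $\tau=\|1-g-\lambda f\|_\infty$. At a maximizer of $f$ we get $\lambda\theta\le1+\tau$. Summing gives $K-M-K\tau\le\lambda M$. Thus $\tau\ge\Gamma(K-M)/(K+M)\ge\Gamma/3$.

*Only $g$ is sparse.* Then $f$ is constant. Both $g$ and $1-g$ are at distance at least $\Gamma/2$ from every constant vector.

*Only $f$ is sparse.* Then $u\in\{g,1-g\}$ is constant. The case $u=0$ is trivial, and otherwise we may rescale to $u=1$. For $v\in\{f,1-f\}$ we have $\lambda\ge1-\tau$ and $2\tau\ge\lambda\Gamma$. Thus $\tau\ge\Gamma/(2+\Gamma)\ge\Gamma/3$. ∎

**Proof of Corollary 1.** Give the first $H-1$ layers zero reward and the feedback $y=r$. In each member of $\mathcal F$, replace every inadmissible last-layer profile by the known constant. This leaves $f_*$ unchanged, and Proposition 1 applies. If a reward value cannot occur at some state, its row of the confusion matrix does not affect (1), so that row may be taken error-free. Thus we may use $\nu=0$.

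Let $\mathcal P$ be the set of layered kernels whose entries are multiples of $1/n$, where $n=SHT^2$. Then $|\mathcal P|\le(n+1)^{S^2K}$. Some $\tilde P\in\mathcal P$ is within total variation $1/(HT^2)$ of $P_*$ at every $(s,a)$.

Run Algorithm 1 on $\mathcal F\times\mathcal P\times\Phi$. The interactions under $P_*$ and $\tilde P$ can be coupled to agree with probability at least $1-1/T$, and each policy's value differs by at most $1/T^2$. So the two regrets differ by at most $3$. Apply Theorem 3 under $\tilde P$ and multiply by $H$. ∎

## C Proofs in Section 5

In all three constructions the feedback is binary, the decoder is $\phi(y)=y$, and the dynamics are known.

**Proof of Theorem 6(a).** Use a deterministic complete $K$-ary tree with rewards only at the leaves, and let $y=r$. At each leaf, the first $\lfloor K/4\rfloor$ actions have mean $1/2$, action $K-1$ has mean $1/4$, and the rest have mean $0$. There are $n=\lfloor K/4\rfloor K^{H-1}\in[SK/16,SK]$ leaf–action pairs of mean $1/2$.

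Present $k$ contexts, each for $T'=\lfloor T/k\rfloor\ge n$ consecutive episodes. In each context, independently, raise the mean of one uniformly chosen such pair by $\frac14\sqrt{n/T'}$. This gives $N=n^k$ hypotheses.

Proposition 1 with $M=K/5$ and $\theta=1/2$ verifies Assumption 2. Actions $K-1$ and $K$ verify Assumption 4, and also Assumption 3 by the example in Section 4.3.

Each block is an $n$-armed Bernoulli bandit with additional arms that are uninformative and inferior. We use the following bound [17, Theorem 5.1 and its proof]. Suppose $T'\ge n\ge2$, one uniformly chosen arm has mean $\frac12+\frac14\sqrt{n/T'}$, and the others have mean $\frac12$. Then every learner has expected regret at least $\sqrt{nT'}/20$.

The blocks are independent, and any leftover episodes have nonnegative expected regret. Hence $\mathrm{Reg}\ge k\sqrt{nT'}/(20H)=\Omega(\sqrt{kSKT}/H)$. ∎

**Proof of Theorem 6(b) and (c).** The initial state has zero reward. Action $1$ leads to $s_L$ and every other action leads to $s_R$. For $\tau\le\nu/8$ and $\omega\in\{0,1/4\}$, define two hypotheses by
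$$f_\pm(s_L,\cdot)=(\tfrac12\pm\tau,\ \omega,\ 0,\dots,0),\qquad f_\pm(s_R,\cdot)=(\tfrac12,\ \omega,\ 0,\dots,0).$$
Proposition 1 with $M=1$ and $\theta=3/8$ verifies Assumption 2. If $\omega=1/4$, actions $2$ and $3$ verify Assumption 4.

Under $f_-$, let $y=r$. Under $f_+$, let $y=r$ except at $s_L$, where reward $1$ is reported as $0$ with probability $q=2\tau/(\frac12+\tau)\le4\tau$. Assumption 1 holds in both cases. Since $(\frac12+\tau)(1-q)=\frac12-\tau$, the feedback laws can differ only at $(s_L,2)$.

Let $n_L$ count the visits to $s_L$, and let $\mathrm{TV}$ be the total variation distance between the two laws of the observed interaction. Avoiding $s_L$ loses total reward at least $\tau$ under $f_+$, and visiting it loses at least $\tau$ under $f_-$. As $H=2$,
$$\max_\pm\mathrm{Reg}_\pm\ge\frac\tau4\big(T-\mathbb E_+n_L+\mathbb E_-n_L\big)\ge\frac{\tau T}4(1-\mathrm{TV}).\tag{10}$$

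For (b), take $\omega=0$ and $\tau=\nu/8$. Then $\mathrm{TV}=0$, and (10) gives $\nu T/32$.

For (c), assume $\nu>0$, and take $\omega=1/4$ and $\tau=\min\{\nu,T^{-1/3}\}/8$. Let $n_2$ count the plays of $(s_L,2)$. Each such play loses total reward at least $1/4$ under $f_-$, so $\mathrm{Reg}_-\ge\mathbb E_-n_2/8$. By the chain rule and $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, the KL divergence from the interaction under $f_-$ to that under $f_+$ is
$$\mathbb E_-[n_2]\;\mathrm{kl}\Big(\frac14,\frac{1-q}4\Big)\le10\tau^2\,\mathbb E_-n_2.$$
If $\mathbb E_-n_2\ge1/(20\tau^2)$, then $\mathrm{Reg}_-\ge1/(160\tau^2)\ge0.4\,T^{2/3}$. Otherwise Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (10) gives $\tau T/8=\min\{\nu T,T^{2/3}\}/64$. ∎
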